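\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\cM}{{\mathcal M}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\modd}{\mathit{mod}}
\newcommand{\charset}{\mathit{char}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ga}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\mathbb E}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Loss of Information in the Exteriors of Horn Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ga$-exterior of a theory is satisfied by the assignments within Hamming distance $\ga$ of one of its models. Makino and Ono studied its consequences as the safe conclusions of an imperfect Horn knowledge base. We ask how much a Horn theory can know while its exterior knows nothing. We show that a Horn theory on $n$ atoms whose $\ga$-exterior is valid has at least $2^{n-45\ga}$ models, which is optimal up to the constant $45$. For arbitrary theories, the fraction of models can tend to $0$ already for $\ga=1$. More generally, we bound the distance from a random assignment to a consistent Horn theory, above and below, by the logarithm of the inverse probability of satisfying it. These bounds require a fixed shift in the bias of the assignment, and their constants depend only on the two biases. Finally, deciding whether the exterior of a Horn theory is valid, or is Horn, is co-NP-complete for each fixed $\ga\ge1$ and $\Pi_2^p$-complete if $\ga$ is part of the input, under both formula-based and model-based representations.
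\end{abstract}

\section{Introduction}

A knowledge base is rarely an exact description of its domain, and one would like to draw only conclusions that survive small errors in it. The exteriors of Makino and Ibaraki \cite{MI} serve this purpose. The $\ga$-exterior $\sigma_\ga(\Sigma)$ of a theory $\Sigma$ admits every assignment that can be turned into a model of $\Sigma$ by changing at most $\ga$ atoms. Makino and Ono \cite{MO} regarded its consequences as the {\em safe} conclusions of $\Sigma$, and determined the complexity of deducing them when $\Sigma$ is Horn.

Safety costs information. Let us say that a theory on $n$ atoms carries
\[
I(\Sigma)=n-\log_2|\modd(\Sigma)|
\]
bits. In general the cost can be total. The Hamming code of length $n=2^k-1$ carries $k$ bits, but its $1$-exterior is {\em valid}, i.e., true under all assignments, so its only safe conclusions are tautologies. Theories with a valid $\ga$-exterior are exactly the covering codes of radius at most $\ga$. For $1\le\ga\le n/3$, the most that such a code can carry is $\Theta(\ga\log(n/\ga))$ bits, by the sphere-covering bound and products of Hamming codes \cite{CHLL}. We show that Horn theories behave differently: the number of atoms drops out.

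\medskip

\noindent{\bf Main problems considered}. We take up three questions.

\begin{itemize}
\item How many bits can a Horn theory carry if its $\ga$-exterior is valid? Equivalently, how sparse can an intersection-closed covering code be? For negative theories the answer is $\ga$ bits, since some model has at least $n-\ga$ true atoms and everything below it is a model. The closest results that we know for general Horn theories were stated for union-closed families, and concern changes in one direction only. An argument of Knill \cite{Knill} gives $I(\Sigma)\le\ga$ if every assignment becomes a model by switching {\em on} at most $\ga$ atoms: a minimal set that implies all atoms then has at least $n-\ga$ elements, and its subsets generate distinct models. Karpas \cite{Karpas} proved that at most half of all assignments are non-models that become models by switching on one atom. We know of no earlier bound independent of $n$ when atoms may also be switched off, even for $\ga=1$.

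\item At which radius does the exterior of a Horn theory pass from containing few assignments to containing most of them? Previous work has dealt with constructing exteriors \cite{MI,MOI} and with finding a nearest model \cite{BHMS}. Here we ask for the typical value of the distance.

\item How hard is it to decide whether any nontrivial safe conclusion exists, and whether the exterior is Horn? The second question arises because exteriors need not be Horn, which led Makino and Ono to their Horn envelopes. Their reduction from {\sc Independent Set} \cite{MO} shows that validity of the exterior is NP-hard when $\ga$ is part of the input. For linear codes, that problem is $\Pi_2^p$-complete \cite{McL}.
\end{itemize}

\noindent{\bf Main results}. Let $\mu_p(\Sigma)$ be the probability that $\Sigma$ holds when each atom is true independently with probability $p$, and let $I_p(\Sigma)=\log_2(1/\mu_p(\Sigma))$. Thus $I=I_{1/2}$.

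\begin{itemize}
\item A Horn theory with a valid $\ga$-exterior satisfies $I(\Sigma)\le45\ga$ (Theorem \ref{th-cover} and Figure \ref{fig-0}). The same holds for every theory whose models are closed under some non-affine Boolean operation, while no affine operation yields a bound independent of $n$ (Corollary \ref{cor-post}).

\item Fix $0<p<q<1$, and let $\Sigma$ be a consistent Horn theory. Then $\mu_q(\sigma_\ga(\Sigma))$ is exponentially small in $I_p(\Sigma)$ until $\ga$ reaches a constant multiple of $I_p(\Sigma)$. Conversely, $1-\mu_p(\sigma_\ga(\Sigma))$ is exponentially small in $\ga$ once $\ga$ exceeds a constant multiple of $I_q(\Sigma)$ (Theorems \ref{th-small} and \ref{th-large}). Moreover, $\Sigma$ is implied by a theory $\Gamma$ of positive unit clauses and negative clauses with $I_p(\Gamma)=O(\ga+I_q(\sigma_\ga(\Sigma)))$ (Theorem \ref{th-structure}). All constants depend only on $p$ and $q$. The statements fail for $p=q=1/2$.

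\item Deciding whether the $\ga$-exterior of a Horn theory is valid, or is Horn, is co-NP-complete for every fixed $\ga\ge1$, although deduction is then polynomial \cite{MO}. Both problems are $\Pi_2^p$-complete when $\ga$ is part of the input. This holds for theories given by clauses or by characteristic models (Theorem \ref{th-hard}).
\end{itemize}

\begin{figure}[t]
\begin{center}
\begin{tabular}{l|ccc}\hline
 & Negative & Horn & Arbitrary\\ \hline
Largest $I(\Sigma)$ & $\ga$ & between $2\ga$ and $45\ga$ & $\Theta(\ga\log(n/\ga))$\\ \hline
\end{tabular}
\end{center}
\caption{Information in a theory with a valid $\ga$-exterior, for $1\le\ga\le n/3$}
\label{fig-0}
\end{figure}

Section \ref{sec-def} sets up notation. Section \ref{sec-partial} proves the inequality on random partial assignments from which our bounds follow. Section \ref{sec-size} applies it to the size of exteriors, and Section \ref{sec-valid} treats valid and Horn exteriors.

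\section{Preliminaries}
\label{sec-def}

\subsection*{Horn Theories}
The atoms are $x_1,\dots,x_n$. An {\em assignment} is identified with the set $X\subseteq[n]=\{1,\dots,n\}$ of its true atoms, and we write $X-z$ for $X\setminus\{z\}$. The assignments satisfying a theory $\Sigma$ are its {\em models}, and they form the set $\modd(\Sigma)$. A clause is {\em Horn}, {\em definite} or {\em negative} if it has at most one, exactly one or no positive literal, respectively. The same words apply to sets of such clauses.

A theory is equivalent to a Horn theory exactly when its models are closed under intersection (see \cite{DP}); this is what we mean when we call an exterior Horn. The {\em characteristic set} $\charset(\Sigma)$ of a Horn theory consists of the models that are not the intersection of a nonempty set of other models \cite{KKS}. Whether an assignment is a model can be tested in polynomial time from either $\Sigma$ or $\charset(\Sigma)$.

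Let $\Sigma$ be a consistent Horn theory and $\cM=\modd(\Sigma)$. Call $X$ {\em extendable} if some model contains it, and in that case let $\cl(X)$ be the least such model. For a model $A$, put
\[
R(A)=\{z\in A\mid A-z\notin\cM\}.
\]
These are the atoms of $A$ that are implied by its other atoms. Let $r(X)=|R(\cl(X))|$ if $X$ is extendable, and $r(X)=\infty$ otherwise. We use the conventions $0^0=1$ and $\lambda^\infty=0$ for $0<\lambda<1$.

\subsection*{Exteriors and Biased Measures}
For a consistent theory $\Sigma$, let $d(X)=\min_{A\in\modd(\Sigma)}|X\triangle A|$. For an integer $\ga\ge0$, the exterior is defined by
\[
\modd(\sigma_\ga(\Sigma))=\{X\subseteq[n]\mid d(X)\le\ga\}.
\]
For $0<p<1$, let $\mu_p(X)=p^{|X|}(1-p)^{n-|X|}$, and let $\E_p$ denote expectation under $\mu_p$. If a function $h$ is nonincreasing under inclusion, then $\E_p[h]$ is nonincreasing in $p$.

The function $r$ links the distance to the measure of the models.

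\begin{lem}\label{lem-r}
For a consistent Horn theory $\Sigma$, the following hold.
\begin{description}
\item[{\rm (i)}] If $X\subseteq Y$ and $Y$ is extendable, then $R(\cl(X))\subseteq R(\cl(Y))$. Hence $r$ is nondecreasing.
\item[{\rm (ii)}] If $X$ is extendable, then $\cl(X)\setminus X\subseteq R(\cl(X))$. Hence $d\le r$.
\item[{\rm (iii)}] Every model $A$ satisfies $p^{|R(A)|}\mu_p(\{X\mid\cl(X)=A\})\le\mu_p(A)$. Hence $\E_p[p^{\,r}]\le\mu_p(\Sigma)$.
\end{description}
\end{lem}

\begin{proof}
(i) Let $A\subseteq A'$ be models and $z\in A$. If $A'-z$ is a model, so is $A-z=A\cap(A'-z)$. Thus $R(A)\subseteq R(A')$.

(ii) If $z\in\cl(X)\setminus X$, then $\cl(X)-z$ contains $X$, so it is not a model.

(iii) By (ii), $\cl(X)=A$ implies $A\setminus R(A)\subseteq X\subseteq A$. This interval has measure $p^{-|R(A)|}\mu_p(A)$. Summing over $A$ gives the last claim.
\end{proof}

\section{Random Partial Assignments for Horn Theories}
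\label{sec-partial}

Throughout this section, $\Sigma$ is a consistent Horn theory and $0<q<1$. For $0\le\eps\le1$, draw an assignment from $\mu_q$ and erase each coordinate independently with probability $\eps$. The result is a partial assignment $\pi\in\{1,0,*\}^n$, whose coordinates independently take these three values with probabilities
\[
q(1-\eps),\qquad(1-q)(1-\eps),\qquad\eps.
\]
Let $X_\pi=\{i\mid\pi_i=1\}$. We call $\pi$ {\em consistent} if some model agrees with it on all coordinates that are not erased. Equivalently, $X_\pi$ is extendable and $\pi_i\ne0$ for all $i\in\cl(X_\pi)$. Let $G(\eps)$ be the probability that $\pi$ is consistent.

We first note two facts that hold for any consistent theory. If the coordinates where the drawn assignment differs from a chosen nearest model are all erased, then $\pi$ is consistent. Therefore
\begin{equation}\label{eq-erase}
G(\eps)\ \ge\ \E_q[\eps^{\,d}].
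\end{equation}
Next, for $z\in[n]$ and $a\in\{0,1,*\}$, let $C_z^a$ be the event that $\pi$ is consistent after $\pi_z$ is reset to $a$. These events are independent of $\pi_z$, and $C_z^*=C_z^0\cup C_z^1$. Differentiating the polynomial $G$ one coordinate at a time, as in the Margulis--Russo formula (see \cite{OD}), we get
\begin{align}
G'(\eps)&=\sum_z\bigl(\Pr[C_z^*]-q\Pr[C_z^1]-(1-q)\Pr[C_z^0]\bigr)\nonumber\\
&=\sum_z\bigl(q\Pr[C_z^0\setminus C_z^1]+(1-q)\Pr[C_z^1\setminus C_z^0]\bigr).\label{eq-russo}
\end{align}
In particular, $G$ is nondecreasing, and $G(0)=\mu_q(\Sigma)>0$.

The next lemma is the main use of the Horn property. It charges each implied atom in the least model extending $\pi$ to a term of (\ref{eq-russo}).

\begin{lem}\label{lem-charge}
For $0<\eps<1$, we have
\[
\E[\,r(X_\pi)\mid\pi\text{ is consistent}\,]\ \le\ \frac{G'(\eps)}{(1-q)\,G(\eps)}.
\]
\end{lem}

\begin{proof}
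Fix $z$, and let $S_z$ be the event that $\pi$ is consistent and $z\in R(\cl(X_\pi))$. A consistent $\pi$ lies in $C_z^0\cup C_z^1$, so
\begin{equation}\label{eq-case1}
\Pr[S_z\setminus C_z^0]\le\Pr[C_z^1\setminus C_z^0].
\end{equation}

Now let $\pi\in S_z\cap C_z^0$ and $X=X_\pi$. Some model contains $X-z$ and omits $z$, so $z\notin\cl(X-z)$. Since $z\in\cl(X)$, it follows that $z\in X$. We have $\cl(X-z)\subseteq\cl(X)-z$, and the inclusion is proper because $\cl(X)-z$ is not a model. Let $y$ be the least element of $(\cl(X)-z)\setminus\cl(X-z)$. Then $y\in\cl(X)\setminus X$, and hence $\pi_y=*$.

Let $\pi'$ be obtained from $\pi$ by resetting $\pi_y$ to $0$. Then $X_{\pi'}=X$, and $\pi'$ is inconsistent because $y\in\cl(X)$. As $\pi'_z=1$, this means that $\pi'\notin C_z^1$. On the other hand, $\pi'\in C_z^0$: the model $\cl(X-z)$ contains $X-z$, and it omits $y$, $z$ and every $i$ with $\pi_i=0$.

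Thus $\pi\mapsto\pi'$ maps $S_z\cap C_z^0$ into $(C_z^0\setminus C_z^1)\cap\{\pi_z=1\}$. The map is injective, since $y$ is determined by $z$ and $X_{\pi'}$. The probability of $\pi$ is $\eps/((1-q)(1-\eps))$ times that of $\pi'$. Consequently,
\begin{align}
\Pr[S_z\cap C_z^0]&\le\frac{\eps}{(1-q)(1-\eps)}\cdot q(1-\eps)\Pr[C_z^0\setminus C_z^1]\nonumber\\
&\le\frac{q}{1-q}\Pr[C_z^0\setminus C_z^1].\label{eq-case2}
\end{align}
By (\ref{eq-russo}), (\ref{eq-case1}) and (\ref{eq-case2}), we have $\sum_z\Pr[S_z]\le G'(\eps)/(1-q)$. Dividing by $G(\eps)$ proves the lemma.
\end{proof}

Since $G\le1$, the ratio $G'/G$ cannot stay large over an interval unless $G$ is small at its start. This gives our main inequality.

\begin{prop}\label{prop-main}
Let $0<s<q$, $0\le\eps<1-s/q$ and $0<\lambda<1$. Then
\[
\E_s[\lambda^{r}]\ \ge\ \bigl(\E_q[\eps^{\,d}]\bigr)^K,\qquad\text{where}\quad K=1+\frac{\ln(1/\lambda)}{(1-q)(1-s/q-\eps)}.
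\]
\end{prop}

\begin{proof}
Put $\delta=1-s/q$. By the mean value theorem for $\ln G$, there is a $\xi\in(\eps,\delta)$ with
\[
\frac{G'(\xi)}{G(\xi)}=\frac{\ln G(\delta)-\ln G(\eps)}{\delta-\eps}\le\frac{\ln(1/G(\eps))}{\delta-\eps}.
\]
Draw $\pi$ with erasure probability $\xi$. Then $X_\pi$ has distribution $\mu_t$ for $t=q(1-\xi)>s$. Using Lemma \ref{lem-r}(i), Jensen's inequality and Lemma \ref{lem-charge}, we obtain
\begin{align*}
\E_s[\lambda^r]\ \ge\ \E_t[\lambda^r]
&\ \ge\ G(\xi)\,\E[\lambda^{r(X_\pi)}\mid\pi\text{ is consistent}]\\
&\ \ge\ G(\eps)\exp\Bigl(-\frac{\ln(1/\lambda)\ln(1/G(\eps))}{(1-q)(\delta-\eps)}\Bigr)\ =\ G(\eps)^K.
\end{align*}
Now apply (\ref{eq-erase}).
\end{proof}

\section{Size of the Exteriors of Horn Theories}
\label{sec-size}

We now locate the radius at which the exterior becomes large.

\subsection{Small Radii}
We start with the radii for which the exterior is still improbable.

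\begin{thm}\label{th-small}
Let $0<p<q<1$ and $0<\eps<1-p/q$, and put
\[
K=1+\frac{\ln(1/p)}{(1-q)(1-p/q-\eps)}.
\]
Every consistent Horn theory $\Sigma$ satisfies $\E_q[\eps^{\,d}]\le\mu_p(\Sigma)^{1/K}$. In particular, for all $\ga\ge0$,
\[
\mu_q(\sigma_\ga(\Sigma))\ \le\ \eps^{-\ga}\,2^{-I_p(\Sigma)/K}.
\]
\end{thm}

\begin{proof}
Combine Proposition \ref{prop-main} for $s=\lambda=p$ with Lemma \ref{lem-r}(iii). The second claim follows from $\E_q[\eps^{\,d}]\ge\eps^\ga\mu_q(\sigma_\ga(\Sigma))$.
\end{proof}

\subsection{Large Radii}
For the opposite direction we use a functional form of Talagrand's inequality for two biases \cite[Section 2.3]{Tal}. We include its proof, which follows his induction method.

\begin{lem}\label{lem-tal}
Let $0<p<s<1$ and $\gamma=\frac{p(1-s)}{s(1-p)}$. Let $h\ge0$ be a nonincreasing function on the subsets of $[n]$ with $h(\emptyset)>0$, and put $h^*(X)=\max_{Y\subseteq X}\gamma^{|X\setminus Y|}h(Y)$. Then $\E_p[1/h^*]\,\E_s[h]\le1$.
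\end{lem}

\begin{proof}
The case $n=0$ is clear. For $n\ge1$ and $X\subseteq[n-1]$, let $h_0(X)=h(X)$ and $h_1(X)=h(X\cup\{n\})$. Then
\[
h^*(X)=h_0^*(X),\qquad h^*(X\cup\{n\})=\max\{h_1^*(X),\gamma h_0^*(X)\}.
\]
Put $a=\E_s[h_0]$, $b=\max\{\E_s[h_1],\gamma a\}$ and $w=b/a$. Since $h_1\le h_0$, we have $\gamma\le w\le1$. Apply the induction hypothesis to $h_0$, and also to $h_1$ if $b>\gamma a$. This gives $\E_p[1/h^*]\le(1-p)/a+p/b$. Moreover, $\E_s[h]\le(1-s)a+sb$. The product of these two bounds is
\[
(1-p+p/w)(1-s+sw)=1+s(1-p)\frac{(w-1)(w-\gamma)}{w}\le1.\qedhere
\]
\end{proof}

\begin{thm}\label{th-large}
For $0<p<q<1$, there are $\gamma\in(0,1)$ and $L>0$, depending only on $p$ and $q$, such that every consistent Horn theory $\Sigma$ satisfies $\E_p[\gamma^{-d}]\le\mu_q(\Sigma)^{-L}$. In particular, for all $\ga\ge0$,
\[
1-\mu_p(\sigma_\ga(\Sigma))\ \le\ \gamma^{\ga+1}\,2^{L\,I_q(\Sigma)}.
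\]
\end{thm}

\begin{proof}
Let $s=(p+q)/2$, and take $\gamma$ from Lemma \ref{lem-tal}. The function $h=\gamma^r$ is nonincreasing, and $h(\emptyset)>0$ because $\Sigma$ is consistent. For $Y\subseteq X$, Lemma \ref{lem-r}(ii) gives $d(X)\le|X\setminus Y|+r(Y)$. Hence $h^*\le\gamma^d$, and so $\E_p[\gamma^{-d}]\le1/\E_s[\gamma^r]$. Proposition \ref{prop-main} with $\eps=0$ and $\lambda=\gamma$ gives $\E_s[\gamma^r]\ge\mu_q(\Sigma)^L$ for a constant $L$. The second claim is Markov's inequality.
\end{proof}

Jensen's inequality turns the two theorems into bounds on the mean distance.

\begin{cor}
For $0<p<q<1$, there is a constant $C$ such that every consistent Horn theory $\Sigma$ satisfies $I_p(\Sigma)\le C\,\E_q[d]$ and $\E_p[d]\le C\,I_q(\Sigma)$.\qed
\end{cor}

\begin{exmp}\rm\label{ex-needed}
Both theorems need the Horn property. For $p=1/2$, long Hamming codes violate Theorem \ref{th-small}. The theory with models $\{X\mid|X|\ge(p+q)n/2\}$ violates Theorem \ref{th-large} for large $n$.

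Neither theorem holds for $p=q=1/2$, whatever the constants, even for negative theories. First, take $m=\lfloor2^k/\sqrt k\rfloor$ disjoint blocks of $k$ atoms, and let $\Sigma$ say that some block is entirely false (a tribes function; see \cite{OD}). As $k\to\infty$,
\[
\mu_{1/2}(\Sigma)\le k^{-1/2}\to0,\qquad 1-\mu_{1/2}(\sigma_1(\Sigma))\le(1-k2^{-k})^m\to0.
\]
Second, the theory with models $\{X\mid|X|\le n/2\}$ has $I(\Sigma)\le1$, whereas $\mu_{1/2}(\sigma_\ga(\Sigma))\to1/2$ as $n\to\infty$ for each fixed $\ga$.
\end{exmp}

\subsection{Approximation by Facts and Negative Clauses}
Theorem \ref{th-small} says that a Horn theory with a large exterior has many models. We next describe where they can be found. They need not fill a large subcube.

\begin{exmp}\rm
Take a set $V$ of $k^2+1$ atoms, and a further atom $a_S$ for each $k$-subset $S$ of $V$. Let an assignment with set $Z$ of {\em false} atoms be a model if $|Z|>k$, or if $Z$ meets $V\setminus S$ for every $a_S\in Z$. Such sets $Z$ are closed under union, so the theory is Horn. If $|Z|\le k$, some atom of $V$ lies in no $S$ with $a_S\in Z$, and adding it to $Z$ gives a model. Thus the $1$-exterior is valid.

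However, no consistent term with fewer than $k$ literals implies the theory. Let $N$ be the set of negated atoms of such a term. At least $k$ of the sets $S$ contain $N\cap V$, so for one of them $a_S$ does not occur in the term. The assignment with $Z=N\cup\{a_S\}$ satisfies the term and is not a model.
\end{exmp}

What does exist is a large Horn lower bound, in the sense of Selman and Kautz \cite{SK}, made of {\em facts} (positive unit clauses) and negative clauses. We use the following small-set expansion theorem, a consequence of hypercontractivity.

\begin{lem}[Ahlswede and G\'acs \cite{AG}; see also {\cite[Chapter 10]{OD}}]\label{lem-sse}
Let $X,X'\subseteq[n]$ be random sets, each with distribution $\mu_p$. Suppose that the $n$ pairs of indicators of $i\in X$ and $i\in X'$ are independent and identically distributed, and take all four values with positive probability. Then there is a $\kappa>0$, depending only on the distribution of one pair, such that every family $\cF$ of subsets of $[n]$ satisfies $\Pr[X\in\cF,\ X'\in\cF]\le\mu_p(\cF)^{1+\kappa}$.
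\end{lem}

\begin{thm}\label{th-structure}
For $0<p<q<1$, there is a constant $C$ with the following property. For every consistent Horn theory $\Sigma$, there is a theory $\Gamma$ of facts and negative clauses such that $\Gamma\models\Sigma$ and, for all $\ga\ge0$,
\[
I_p(\Gamma)\ \le\ C\bigl(\ga+I_q(\sigma_\ga(\Sigma))\bigr).
\]
\end{thm}

\begin{proof}
For $B\subseteq[n]$, let $\Gamma_B$ consist of the facts $x_i$ for $i\in B$, and the clauses $\bigvee_{i\in N}\ol{x}_i$ for all $N\subseteq[n]\setminus B$ with $B\cup N\notin\cM$. Its models are the sets $A\supseteq B$ such that all sets between $B$ and $A$ belong to $\cM$. In particular, $\Gamma_B\models\Sigma$.

Every $A\in\cM$ with $R(A)=B$ satisfies $\Gamma_B$, since each set between $B$ and $A$ is the intersection of $A$ with some of the models $A-z$, $z\in A\setminus B$. Let $\cF_B$ be the family of extendable $X$ with $R(\cl(X))=B$. These families are disjoint, and Lemma \ref{lem-r}(iii) gives
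\begin{equation}\label{eq-piece}
p^{|B|}\mu_p(\cF_B)\le\mu_p(\Gamma_B).
\end{equation}

Let $s=(p+q)/2$ and draw $Y$ from $\mu_s$. Given $Y$, obtain $X$ and $X'$ independently by keeping each element of $Y$ with probability $p/s$. Lemma \ref{lem-sse} applies to $X,X'$, with some $\kappa$ depending only on $p$ and $q$. Put $\lambda=1/(1+p^{-\kappa})$. If $Y$ is extendable, then by Lemma \ref{lem-r}(i) the probabilities $\Pr[X\in\cF_B\mid Y]$ for $B\subseteq R(\cl(Y))$ sum to $1$. The Cauchy--Schwarz inequality then yields
\[
\sum_Bp^{\kappa|B|}\Pr[X\in\cF_B\mid Y]^2\ \ge\ \Bigl(\sum_{B\subseteq R(\cl(Y))}p^{-\kappa|B|}\Bigr)^{-1}=\lambda^{r(Y)}.
\]
The left side is also at least $\lambda^{r(Y)}=0$ if $Y$ is not extendable. Taking expectations and using Lemma \ref{lem-sse} and (\ref{eq-piece}), we get
\[
\E_s[\lambda^r]\ \le\ \sum_Bp^{\kappa|B|}\mu_p(\cF_B)^{1+\kappa}\ \le\ \max_B\mu_p(\Gamma_B)^\kappa.
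\]
Let $\Gamma$ be a $\Gamma_B$ attaining the maximum. Proposition \ref{prop-main} with $\eps=(1-s/q)/2$ gives $\mu_p(\Gamma)^\kappa\ge(\eps^\ga\mu_q(\sigma_\ga(\Sigma)))^K$. Taking logarithms proves the theorem.
\end{proof}

The theory $\Gamma$ has at most $I_p(\Gamma)/\log_2(1/p)$ facts, which is $O(\ga)$ when $\sigma_\ga(\Sigma)$ is valid. We claim no bound on the number of its negative clauses.

\section{Valid and Horn Exteriors}
\label{sec-valid}

\subsection{Number of Models}
We can now answer our first question.

\begin{thm}\label{th-cover}
For every consistent Horn theory $\Sigma$ and every $\ga\ge0$,
\[
\mu_{3/4}(\sigma_\ga(\Sigma))\ \le\ 16^{\,\ga-I(\Sigma)/45}.
\]
In particular, if $\sigma_\ga(\Sigma)$ is valid, then $\Sigma$ has at least $2^{n-45\ga}$ models.
\end{thm}

\begin{proof}
Apply Theorem \ref{th-small} with $p=1/2$, $q=3/4$ and $\eps=1/16$. Then $K=1+\frac{192}{13}\ln2<45/4$.
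\end{proof}

The theorem also produces safe conclusions, although long ones. Form a clause on all $n$ atoms by negating each independently with probability $3/4$. Its unique falsifying assignment has distribution $\mu_{3/4}$, so the clause follows from $\sigma_\ga(\Sigma)$ with probability at least $1-16^{\ga-I(\Sigma)/45}$.

\begin{exmp}\rm
The definite theory saying that $x_1,\dots,x_{2\ga+1}$ are all equivalent has a valid $\ga$-exterior and $I(\Sigma)=2\ga$. Thus the linear dependence on $\ga$ is optimal.

We have not determined the best constant, but it exceeds $2$. Let the atoms be the $n=2^k$ points of $\mathbb F_2^k$, and let the models be the affine subspaces and the empty set. This family is closed under intersection and has at most $n^{k+1}+1$ members. It contains the first-order Reed--Muller code, whose covering radius is at most $(n-\sqrt n)/2$ \cite{CHLL}. For $k=20$ and $\ga=(n-1024)/2$, the $\ga$-exterior is therefore valid, while $I(\Sigma)\ge n-421>2\ga$.
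\end{exmp}

Theorem \ref{th-cover} settles the question for the other closure properties as well.

\begin{cor}\label{cor-post}
Let $f:\{0,1\}^m\to\{0,1\}$, and consider the theories whose models are closed under coordinatewise application of $f$. If $f$ is not affine over $\mathbb F_2$, then every such theory with a valid $\ga$-exterior has $I(\Sigma)\le45\ga$. If $f$ is affine, then $I(\Sigma)$ is unbounded among such theories with a valid $1$-exterior.
\end{cor}

\begin{proof}
By Post's classification \cite{Post}, a non-affine $f$, together with the projections, generates by composition one of $\wedge$, $\vee$ and the ternary majority. In the first case the theory is Horn. In the second it becomes Horn when all atoms are negated. In the third, negate the true atoms of one model. This preserves closure under majority and makes $\emptyset$ a model, and the majority of $\emptyset,A,A'$ is $A\cap A'$. Negating atoms preserves distances and the number of models, so Theorem \ref{th-cover} applies in each case.

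A Hamming code of length $2^k-1\ge3$ is linear and contains the all-ones vector. It is therefore closed under every affine $f$.
\end{proof}

It also limits the radii at which an exterior can be Horn.

\begin{cor}\label{cor-horn}
Let $\Sigma$ be a Horn theory and $\ga\ge1$. If $\sigma_\ga(\Sigma)$ is Horn, then every model $A$ of $\Sigma$ has at least $2^{|A|-45\ga}$ subsets that are models. If $\Sigma$ is definite, then $\sigma_\ga(\Sigma)$ is Horn if and only if it is valid; hence it is not Horn for $1\le\ga<I(\Sigma)/45$.
\end{cor}

\begin{proof}
The exterior is satisfied by $A$ and by all $A-z$. If it is Horn, it is therefore satisfied by every $X\subseteq A$. If $A'$ is a model of $\Sigma$ within distance $\ga$ of such an $X$, then so is $A'\cap A$. Thus the models contained in $A$ define a Horn theory on the atoms of $A$ with a valid $\ga$-exterior, and Theorem \ref{th-cover} applies. For a definite theory we may take $A=[n]$. Conversely, a valid theory is Horn.
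\end{proof}

\subsection{Recognition from Formulas and Characteristic Sets}
We finally consider the exact decision problems. We reduce from the following auxiliary problem. An instance consists of variables $u_1,\dots,u_m$ with $m\ge2$, a finite set $V$, a family $\cH_\ell$ of subsets of $V$ for each literal $\ell$ over these variables, and an integer $1\le\ga\le|V|$. The instance is {\em positive} if, for every truth assignment to $u_1,\dots,u_m$, some set of at most $\ga$ elements of $V$ meets all members of $\cH_\ell$ for all true literals $\ell$.

\begin{lem}\label{lem-aux}
Deciding whether an instance is positive is $\Pi_2^p$-hard, and it is {\rm co}-{\rm NP}-hard for each fixed $\ga\ge1$.
\end{lem}

\begin{proof}
Deciding the truth of $\forall u\exists v\,\varphi$ for a CNF $\varphi$ is $\Pi_2^p$-complete \cite{Wra}. Let $V$ be the set of all literals over $u$ and $v$, and let $\ga=|V|/2$. Let $\cH_\ell$ consist of $\{\ell\}$, all complementary pairs of literals, and all clauses of $\varphi$. For a given assignment to $u$, the required sets are exactly its extensions that satisfy $\varphi$.

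For fixed $\ga$, we reduce from the validity of a nonempty DNF over $u$. Let $V$ consist of its terms and $\ga-1$ new elements. Let $\cH_\ell$ consist of the singletons of the new elements and the set of terms not containing $\ol\ell$. For a given assignment, a required set exists exactly when some term contains no false literal.
\end{proof}

\begin{thm}\label{th-hard}
Let a Horn theory $\Sigma$ be given either by its clauses or by $\charset(\Sigma)$. Deciding whether $\sigma_\ga(\Sigma)$ is valid, and deciding whether it is Horn, are both {\rm co}-{\rm NP}-complete for each fixed $\ga\ge1$, and $\Pi_2^p$-complete if $\ga$ is part of the input. The hardness holds even for definite theories.
\end{thm}

\begin{proof}
Validity says that every assignment has a model within distance $\ga$. The exterior is Horn if and only if, for all $X,X'$ and all models $A,A'$ within distance $\ga$ of them respectively, some model is within distance $\ga$ of $X\cap X'$. Both conditions are in $\Pi_2^p$. For fixed $\ga$ the existential quantifier has polynomially many candidates, so they are in co-NP.

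For the hardness, we construct from an instance of the auxiliary problem a definite theory whose $\ga$-exterior is valid if and only if the instance is positive. This suffices by Lemma \ref{lem-aux} and Corollary \ref{cor-horn}. The atoms are the elements of $V$, of $E=\{e_1,\dots,e_m\}$, of a set $B$ of size $\ga-1$, and of the sets
\[
W_\ell=\{w_{\ell,H,j}\mid H\in\cH_\ell,\ 0\le j\le\ga\}.
\]
Write $S\to x$ for the clause saying that the atoms of $S$ together imply $x$. The theory $\Sigma$ consists of
\begin{align*}
&H\cup E\to w_{\ell,H,j},\quad H\cup\{b\}\to w_{\ell,H,j}&&(w_{\ell,H,j}\in W_\ell,\ b\in B),\\
&W_\ell\cup(E-e_i)\to e_i&&(1\le i\le m,\ \ell\in\{u_i,\ol u_i\}).
\end{align*}
Call a set $Z$ of atoms {\em admissible} if it is the set of false atoms of a model, and {\em exempt} if $B\subseteq Z$ and $Z\cap E\ne\emptyset$. Then $Z$ is admissible if and only if
\begin{description}
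\item[{\rm (a)}] $Z$ is exempt, or $Z$ meets $H$ for every $w_{\ell,H,j}\in Z$; and
\item[{\rm (b)}] whenever $Z\cap E=\{e_i\}$, the set $Z$ meets both $W_{u_i}$ and $W_{\ol u_i}$.
\end{description}

Suppose that the instance is positive, and let $Z$ be any set of atoms. If $Z$ meets $B\cup E$, add atoms so that it contains $B$ and at least two elements of $E$. Otherwise, if $Z$ meets both $W_{u_i}$ and $W_{\ol u_i}$ for some $i$, add $B\cup\{e_i\}$. In the remaining case, some truth assignment satisfies all $\ell$ with $Z\cap W_\ell\ne\emptyset$, and we add the subset of $V$ that positivity provides for it. Each time we add at most $\ga$ atoms and obtain an admissible set. Hence $\sigma_\ga(\Sigma)$ is valid.

Conversely, suppose that $\sigma_\ga(\Sigma)$ is valid. Given a truth assignment, let $Z$ be the union of the sets $W_\ell$ over its true literals, and let $Z'$ be admissible with $|Z\triangle Z'|\le\ga$. If $Z'$ were exempt, it would equal $Z\cup B\cup\{e_i\}$ for some $i$, contrary to (b). For each true $\ell$ and each $H\in\cH_\ell$, one of the $\ga+1$ atoms $w_{\ell,H,j}$ remains in $Z'$, so $Z'\cap V$ meets $H$ by (a). Since $|Z'\cap V|\le\ga$, the instance is positive.

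It remains to compute $\charset(\Sigma)$ in polynomial time. We claim that every element $z$ of an admissible set $Z$ lies in an admissible subset of $Z$ of the form $T$ or $T\cup B$ with $|T|\le5$. If $Z$ is exempt, take $B$, $z$, and either two elements of $Z\cap E$, or its only element together with two atoms witnessing (b). Suppose that $Z$ is not exempt. For $z\in V\cup B$, take $\{z\}$. For $z=w_{\ell,H,j}$, take $z$ and an element of $Z\cap H$. For $z\in E$, take $z$ and a second element of $Z\cap E$ if there is one. Otherwise take $z$, two atoms witnessing (b), and a witness of (a) for each of them. This proves the claim.

We can list all admissible sets of these two forms, including $\emptyset$, in polynomial time. By the claim, the corresponding models generate all models under intersection. Deleting each listed model that is the intersection of other listed models leaves $\charset(\Sigma)$.
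\end{proof}

\end{document}
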